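\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Confidence, Tails and Expected Regret of\\
Thompson Sampling in Complex Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gopalan, Mannor and Mansour proved that in a bandit with coupled actions,
Thompson sampling with a finitely supported prior makes at most
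$\sB+\sC\log T$ suboptimal plays with probability $1-\delta$, once $T$
exceeds an unspecified threshold. We prove a bound with the same leading
constant that holds at all horizons simultaneously, and for every prior with
an atom at the true model. Its additive constant is explicit and
$O(1/\delta)$, where the earlier proof gives $\delta^{-\Omega(|\A|)}$ for an
action set $\A$. The main term of this constant is optimal up to a numerical
factor, jointly in $\delta$, the prior mass of the truth and the reward gap.
That term comes from false models which correctly predict the outcome of
their own best action. For finite priors, the best additive constant is
$O(\log(1/\delta))$ if there is no such model, and polynomially large
otherwise. These models can also add a prior-dependent multiple of $\log T$
to the expected regret, which we identify through an exchange identity. For
selecting subsets of arms under a grid prior, we obtain the exact limit of
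the normalized expected regret and the exact power of $1/\delta$. For MAX
feedback, we reduce the leading constant from order $\binom{N-1}{M}$ to
order $N$.
\end{abstract}

\section{Introduction}

In many bandit problems one action carries information about others, as when
the actions are overlapping subsets of basic arms. Thompson sampling
\cite{Thompson} makes use of such coupling through its posterior. Gopalan,
Mannor and Mansour \cite{GMM} gave a frequentist guarantee for it that needs
neither conjugacy nor independence. For a finite prior that charges the true
model, and for $T\ge T^\star$, they bound the number of suboptimal plays by
$\sB+\sC(\log T)$ with probability $1-\delta$. The term $\sC(\log T)$ is the
value of an optimization problem over paths of play counts.

The dependence on $\delta$ is left inside $\sB$ and $T^\star$. The proof
bounds the posterior mass of the truth from below by a multiple of
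$e^{-\lambda|\A|}$, with $\lambda$ at least of order $\log(1/\delta)$, and so
produces a constant of size $\delta^{-\Omega(|\A|)}$. This is too large to
integrate into a logarithmic bound on the expected regret. The authors suggest
that the size of $\sB$ is a by-product of their analysis. Two examples, both
proved below, show that part of it is real.

\medskip
\noindent{\bf Two Hypotheses:} One arm has known mean $1/2$. The other has
mean $1/2\pm\Delta$, and the sign is in fact positive. The total regret is
finite almost surely. Yet its $(1-\delta)$-quantile has order $1/\delta$, and
the expected regret grows like $\log T$.

\medskip
\noindent{\bf A Discretized Bandit:} Two Bernoulli arms have independent
uniform priors on a fine grid, and their means are adjacent grid points near
$1/2$. Almost every run attains the Lai--Robbins rate. The expected regret is
about $2.64$ times that rate.

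\medskip
In both examples the cause is a false model that recommends a suboptimal
action and is right about that action. We call such a model a \emph{trap}.
Following its advice can never refute it.

Our main result, Theorem~\ref{thm:main}, separates the cost of traps from all
other costs. It keeps the leading constant of \cite{GMM}, removes the
threshold $T^\star$ and the finiteness of the prior, and has an additive
constant of order $1/\delta$. Proposition~\ref{prop:sharp} shows that its main
term cannot be improved. Theorem~\ref{thm:mean} identifies what traps add to
the expected regret. Theorem~\ref{thm:tail} bounds the best additive constant
of each finite instance from both sides. The exponents in the two bounds agree
for every two-action problem and for the full-information subset problem
of~\cite{GMM}.

\medskip
\noindent{\bf Related Work:} The closest results are \cite{GMM} and its
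extension to Markov decision processes \cite{GM}. The latter allows general
parameter spaces, under the assumption that the optimal policy retains
posterior mass along near-ideal trajectories. Both give high-probability
bounds. Kalkanl\i{} and \"Ozg\"ur \cite{KO} prove convergence, without rates,
when the model is drawn from the prior. Li, Zhao and Gu \cite{LZG} obtain
logarithmic dependence on $1/\delta$ in $\sqrt T$-type bounds for the modified
``feel-good'' algorithm.

For independent arms with Beta priors, the expected regret is asymptotically
optimal \cite{KKM,AG}, also with multiple plays \cite{KHN}. For independent
Gaussian arms of known variance, the almost sure and expected rates agree
\cite{FGtyp}. With unknown variances, optimality depends on the prior
\cite{HT}. Liu and Li \cite{LL} prove worst-case bounds of order $\sqrt{T/p}$
for two models and two actions, where $p$ is the prior mass of the truth. We
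use their observation that the posterior odds against the truth form a
martingale, and our first example is their lower-bound instance.

Salomon and Audibert \cite{SA} showed that the regret of anytime policies
generally concentrates poorly. Fan and Glynn \cite{FGfrag} proved power-law
lower bounds on the regret tail of asymptotically optimal algorithms for
independent arms, and matching upper bounds for KL-UCB; see also \cite{PA}. Our
lower bound in Theorem~\ref{thm:tail} adapts their change of measure, and the
exponent in Corollary~\ref{cor:subsets} is an analogue of their ratio of
divergences. The upper bounds here concern exact Thompson sampling with coupled
actions.

Several other ideas are borrowed. Self-confirming models are familiar from
adaptive control \cite{BV}. Charging suboptimal plays to plays of the best
action through an odds ratio is a device of Agrawal and Goyal \cite{AG}.
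Treating a convex set of alternatives as one hypothesis goes back to Le Cam
\cite{LeCam}. Our exchange identity is a form of the symmetry between the true
and the sampled model that underlies the Bayesian analysis of Russo and Van Roy
\cite{RVR}, and the packing argument for MAX feedback is the one they use for
the eluder dimension~\cite{eluder}.

\section{Setup and Notation}

Let $\Theta$ be a measurable space of models. A model $\theta$ assigns to each
action $a\in\A$ a distribution $\theta_a$ on an observation space $\Y$,
measurably in $\theta$. An observation $y$ earns the reward $h(y)\in[0,1]$, and
$m_\theta(a)$ is the mean reward under $\theta_a$. Let $a(\theta)$ maximize
$m_\theta$, with ties broken by a fixed ordering of $\A$. The true model is
$\theta^*$, and $a^*:=a(\theta^*)$.

\begin{algorithm}[t]
\caption{Thompson Sampling}\label{alg:ts}
Start from the prior $\pi_0=\pi$. In round $t=1,2,\ldots$:
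\begin{enumerate}
\item Sample $\theta_t\sim\pi_{t-1}$ and play $A_t=a(\theta_t)$.
\item Receive $Y_t\sim\theta^*_{A_t}$.
\item Put $\pi_t(d\theta)\propto\theta_{A_t}(Y_t)\,\pi_{t-1}(d\theta)$.
\end{enumerate}
\end{algorithm}

We write $\P_\phi$ and $\E_\phi$ for the law of Algorithm~\ref{alg:ts}, with
the same prior $\pi$, when the observations come from $\phi$. The subscript is
dropped for $\phi=\theta^*$. Let $\F_t:=\sigma(\theta_i,Y_i:i\le t)$, and let
\[
N_T(a):=\sum_{t\le T}\one\{A_t=a\},\qquad
H_T(U):=\sum_{t\le T}\one\{\theta_t\in U\}
\]
count the plays of an action and the draws from a set of models. As in
\cite{GMM}, regret is measured by the number of suboptimal plays. This is
$R_T:=H_T(S)$, where $S:=\{\theta:a(\theta)\ne a^*\}$. Let $D(\cdot\|\cdot)$ be
the Kullback--Leibler divergence, and put
$D_\theta(a):=D(\theta^*_a\|\theta_a)$. Bernoulli laws are identified with
their means.

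The \emph{rivals} of a model $\phi$ are the members of
\[
Q(\phi):=\{\theta:\ a(\theta)\ne a(\phi),\ \theta_{a(\phi)}=\phi_{a(\phi)}\}.
\]
Two models that agree on both of their best actions choose the same action,
by the tie-breaking rule. Hence
\begin{equation}\label{eq:rival}
\theta\in Q(\phi)\quad\Longrightarrow\quad
\theta_{a(\theta)}\ne\phi_{a(\theta)} .
\end{equation}
The rivals of the truth form the set $S':=Q(\theta^*)$, which governs the bound
of \cite{GMM}. The \emph{traps} are the models that have the truth as a rival:
\[
K:=\{\psi:\theta^*\in Q(\psi)\}=\{\psi\in S:D_\psi(a(\psi))=0\}.
\]

\section{Regret Performance: Overview}

This section is informal. The posterior odds of $\theta$ against $\theta^*$
decay roughly exponentially in the loss $\sum_aN_t(a)D_\theta(a)$. A suboptimal
model is therefore of one of three kinds.

A rival of the truth suffers loss from its own action but not from $a^*$. It
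is drawn until its loss is about $\log t$, which gives the leading term of
\cite{GMM}. A model that suffers loss from both actions is drawn only
$O(\log(1/\delta))$ times. To see this, one measures time by the number of
plays of $a^*$. No lower bound on $\pi_t(\theta^*)$ is then needed, and this
removes $|\A|$ from the exponent.

A trap suffers loss from $a^*$ but not from its own action. The odds
$V_t=\pi_t(K)/\pi_t(\theta^*)$ form a martingale, so they reach $V_0/\delta$
with probability at most $\delta$. At that level there are about $V_0/\delta$
draws of traps for each draw of the truth. Every trap underestimates the reward
of $a^*$ by at least the gap $\Delta$, and so does every mixture of traps. Thus
about $\Delta^{-2}$ plays of $a^*$ bring the odds down, however many traps
there are. The total cost is about $V_0/(\Delta^2\delta)$.

A tail of order $1/x$, cut off at $T$, contributes order $\log T$ to the mean.
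The coefficient can be found by exchanging the true model with the sampled one.
For a finite prior,
\[
\pi(\theta^*)\,\E_{\theta^*}H_T(\psi)=\pi(\psi)\,\E_\psi H_T(\theta^*).
\]
When $\psi$ is a trap, the left side is driven by rare runs. On the right side
$\theta^*$ is an ordinary rival of the true model $\psi$, and the expectation
is driven by typical runs.

\section{Regret Performance: Formal Results}

The following assumptions are in force throughout. They are those of
\cite{GMM}, without the finiteness of $\Theta$.

\begin{assumption}[Finite actions and observations]
The sets $\A$ and $\Y$ are finite.
\end{assumption}
\begin{assumption}[Grain of truth]
We have $p:=\pi(\{\theta^*\})>0$, and $\theta_a(y)\ge\Gamma>0$ for all
$\theta,a,y$.
\end{assumption}
\begin{assumption}[Positive gap]
$\Delta:=m_{\theta^*}(a^*)-\max_{a\ne a^*}m_{\theta^*}(a)>0$.
\end{assumption}

Put $G:=2+\log(1/\Gamma)$. For a set $F$ of models, losses $g_\theta(a)\ge0$
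and weights $w(a)\ge0$, define the \emph{path program}
\begin{equation}\label{eq:path}
\begin{aligned}
\sC(F;g,w):=\ \sup\ &\sum_{k=1}^n w(a_k)\,x_k\\
\text{s.t. }\ &n\ge0,\quad x_k\ge0,\quad \theta^k\in F,\quad
\text{the actions }a_k=a(\theta^k)\text{ are distinct},\\
&\sum_{j\le k}x_j\,g_{\theta^k}(a_j)\le1\qquad(1\le k\le n).
\end{aligned}
\end{equation}
An infinite $\Theta$ may contain models that are nearly rivals or nearly traps.
For a resolution $\eta\in(0,\Delta^2/2]$ we therefore set
$D^\eta_\theta(a):=D_\theta(a)\one\{D_\theta(a)\ge\eta\}$ and
\[
\begin{aligned}
S'_\eta&:=\{\theta\in S:D_\theta(a^*)<\eta\},&\qquad
c_\eta&:=\sC(S'_\eta;D^\eta,1),\\
K_\eta&:=\{\theta\in S:D_\theta(a(\theta))<\eta\},&
\bar c_\eta&:=\sC(S\setminus K_\eta;D^\eta,1).
\end{aligned}
\]
We will see that $c_\eta\le\bar c_\eta\le|\A|/\eta$. As $\eta$ decreases,
$S'_\eta$ shrinks and $D^\eta$ grows, so $c_\eta$ decreases to a limit $c$. If
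$\Theta$ is finite and $\eta$ is at most the least positive value of
$D_\theta(a)$, then $S'_\eta=S'$, $K_\eta=K$ and $c_\eta=c$. In that case $c$
is the leading constant of \cite{GMM}, as Appendix~\ref{app:compare}
verifies.\footnote{We compare with program (2) of \cite{GMM}, with real-valued
counts. Their integer version (3) imposes its last constraint for every
coordinate $j$. Read literally, it is infeasible already for three independent
arms.}

\begin{thm}[Regret Bound at All Horizons]\label{thm:main}
Let $\delta\in(0,1)$, $\eps\in(0,1/2]$ and $\eta\in(0,\Delta^2/2]$. With
probability at least $1-\delta$, for all $T\ge1$,
\[
R_T\le\frac{1+\eps}{1-\eps}\,c_\eta\log T+\sB,\qquad
\sB:=1+\frac{128\,\pi(K_\eta)}{p\,\Delta^2\,\delta}
+\frac{20\,G\,\bar c_\eta}{\eps}\log\frac{24J}{\delta p\eta},
\]
where $J:=\min\{|\Theta|,(8G/(\eps\eta))^{|\A||\Y|}\}$.
\end{thm}

The proof is in Appendix~\ref{app:main}. The coefficient of $1/\delta$ involves
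none of $|\A|$, $|\Y|$, $|\Theta|$ and $\Gamma$. To discuss optimality, fix
$\eps$ and define the best additive constant of an instance by
\[
\sB^*(\delta):=\inf\Big\{B\ge0:\
\P\Big[R_T\le\tfrac{1+\eps}{1-\eps}\,c\log T+B\ \text{ for all }T\Big]
\ge1-\delta\Big\}.
\]
It matters that all $T$ are included. When $c>0$, an unspecified threshold
$T^\star(\delta)$ can absorb any additive constant.

\begin{proposition}[Optimality of the Additive Constant]\label{prop:sharp}
Take two Bernoulli actions and the two models
$\theta^*=(\frac12+\Delta,\frac12)$ and $\psi=(\frac12-\Delta,\frac12)$. If
$\Delta\le1/10$, $p\le1/2$ and $\delta\le1/160$, then $c=0$ and
\[
\frac{1-p}{32000\,p\Delta^2\delta}\le\sB^*(\delta)\le
1+\frac{128(1-p)}{p\Delta^2\delta},\qquad
\lim_{T\to\infty}\frac{\E R_T}{\log T}
=\frac{1-p}{p\,D(\frac12-\Delta\|\frac12+\Delta)} .
\]
\end{proposition}

The next result expresses the expected regret through counts truncated at the
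scale $\log T$, which are insensitive to rare events. For $\psi\in K$ put
$d(\psi):=D(\psi_{a^*}\|\theta^*_{a^*})$.

\begin{thm}[Expected Regret]\label{thm:mean}
As $T\to\infty$,
\begin{equation}\label{eq:mean}
\E R_T=\E\big[R_T\wedge c\log T\big]
+\frac1p\int_K\E_\psi\Big[H_T(\theta^*)\wedge\frac{\log T}{d(\psi)}\Big]
\pi(d\psi)+o(\log T).
\end{equation}
In particular,
\[
\limsup_{T\to\infty}\frac{\E R_T}{\log T}
\le c+\frac1p\int_K\frac{\pi(d\psi)}{d(\psi)}
\le c+\frac{\pi(K)}{2p\Delta^2}.
\]
Suppose further that $R_T/\log T$ tends in $\P$-probability to a constant $r$,
and that for $\pi$-almost every trap $\psi$, $H_T(\theta^*)/\log T$ tends in
$\P_\psi$-probability to a constant $r(\psi)$. Then
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\frac{\E R_T}{\log T}=r+\frac1p\int_Kr(\psi)\,\pi(d\psi).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:mean}. The instance of
Proposition~\ref{prop:sharp} attains the first upper bound.

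For a given instance, $\sB^*(\delta)$ may grow more slowly than $1/\delta$. Let
$\Theta$ be finite; in this case we always discard models of prior mass zero.
If $K\ne\emptyset$, define
\begin{equation}\label{eq:gamma}
\gamma_-:=\min_{\psi\in K}\ \sup\Big\{\sum_{\theta\in Q(\psi)}\lambda_\theta:\
\lambda\ge0,\ \sum_y\theta^*_a(y)\prod_{\theta\in Q(\psi)}
\Big(\frac{\psi_a(y)}{\theta_a(y)}\Big)^{\lambda_\theta}\le1
\ \text{ for all }a\Big\}.
\end{equation}
The inner problem is a convex program. Next, for a trap $\psi$ and any
distributions $\nu=(\nu_a)_{a\in\A}$ on $\Y$, put
\[
g_\theta(a):=\sum_y\nu_a(y)\log\frac{\psi_a(y)}{\theta_a(y)},\qquad
w(a):=D(\nu_a\|\theta^*_a).
\]
Call $(\psi,\nu)$ \emph{admissible} if $\nu_{a(\psi)}=\psi_{a(\psi)}$ and every
$\theta\in Q(\psi)$ has $g_\theta\ge0$ and $g_\theta(a(\theta))>0$. Let
$\gamma_+$ be the infimum of $\sC(Q(\psi);g,w)$ over admissible pairs.

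\begin{thm}[The Additive Constant of a Finite Instance]\label{thm:tail}
Let $\Theta$ be finite and let $\delta\to0$. If $K=\emptyset$, then
$\sB^*(\delta)=O(\log(1/\delta))$. Otherwise $1\le\gamma_-\le\gamma_+<\infty$
and
\[
\delta^{-1/\gamma_++o(1)}\le\sB^*(\delta)\le\delta^{-1/\gamma_-+o(1)} .
\]
If there are two actions, then $\gamma_-=\gamma_+$.
\end{thm}

Proposition~\ref{prop:sharp} and Theorem~\ref{thm:tail} are proved in
Appendix~\ref{app:tail}.

\subsection{Playing Subsets with Full Information}

Consider the first application of \cite{GMM}. There are $N$ independent
Bernoulli arms with means $\mu_1\le\dots\le\mu_N$, and $\mu_{N-M}<\mu_{N-M+1}$.
An action is a set of $M$ arms. All $M$ outcomes are observed, and the reward
is their average. The prior is uniform on $\V^N$, where
$\V=\{\beta,2\beta,\dots,(\lfloor1/\beta\rfloor-1)\beta\}$, and $\mu\in\V^N$.
Ties between arms go to the lower index, which corresponds to ordering the
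actions by their sums of indices. Put $u:=\mu_{N-M}+\beta$.

\begin{corollary}[Exact Rates, Full Feedback]\label{cor:subsets}
Let $r:=\sum_{i\le N-M}1/D(\mu_i\|\mu_{N-M+1})$. Then $R_T/\log T\to r$ almost
surely, whereas
\[
\lim_{T\to\infty}\frac{\E R_T}{\log T}
=r+\big|\{i:\mu_i=u\}\big|\sum_{v\in\V,\ v<u}\frac1{D(v\|u)} .
\]
Moreover $\sB^*(\delta)=\delta^{-1/\gamma+o(1)}$, where
\[
\gamma:=\inf\Big\{\frac{D(z\|\mu_{N-M+1})}{D(z\|u)-D(z\|v)}:\
v\in\V,\ v<u,\ z\in[0,1],\ D(z\|u)>D(z\|v)\Big\}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:subsets}. The number $r$ is the constant in
\cite[Corollary 1]{GMM}. It describes the expected regret if and only if the
gap $\mu_{N-M+1}-\mu_{N-M}$ exceeds one grid step. For the second example of
the introduction, take $N=2$, $M=1$, $1/\beta$ an even integer and
$\mu=(\frac12-\beta,\frac12)$. Here
$D(\frac12-j\beta\|\frac12)\ge2j^2\beta^2$, with asymptotic equality for fixed
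$j$ as $\beta\to0$. By dominated convergence, the ratio of the expected rate to
the almost sure rate tends to $1+\sum_{j\ge1}j^{-2}\approx2.64$.

\subsection{Playing Subsets with MAX Feedback}

In the second application of \cite{GMM}, the observation and the reward are the
largest of the $M$ outcomes. The prior is uniform on
$\Theta=\{1-\beta,\dots,1-\beta^L\}^N$, where $\beta\in(0,1)$, and
$\mu\in\Theta$ has a unique best subset. Put
$\mu_{\min}:=\min_a\prod_{i\in a}(1-\mu_i)$ and $\omega:=(1-\beta)\mu_{\min}$.

\begin{corollary}[Linear Dependence on $N$, MAX Feedback]\label{cor:max}
Theorem~\ref{thm:main} applies with $\eta=\omega^2/2$, and then $K_\eta=K$ and
$c=c_\eta\le\bar c_\eta\le N/(2\omega^2)$.
\end{corollary}

For fixed $\beta$ the leading constant is $O(N/\mu_{\min}^2)$, against
$O\big(\binom{N-1}{M}/\mu_{\min}^2\big)$ in \cite[Corollary 2]{GMM}. The proof
is in Appendix~\ref{app:max}.

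\section{Discussion \& Future Work}

The rivals of the truth determine the logarithmic regret of a typical run. The
models that have the truth as a rival determine the price of confidence, and
can add to the expected regret at first order. A discretized prior can thus
look optimal on almost every run and still be suboptimal in expectation.

Several questions remain. We have not improved the general constant $c$, and we
do not claim that the limits assumed in \eqref{eq:limit} exist for every
instance. The exponents $\gamma_-$ and $\gamma_+$ are shown to agree only for
two actions and for subsets with full information. Finally, although the prior
may have a continuous part, our bounds require an atom at the truth.

\newpage
\appendix
\noindent{\bf\Large Appendices}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We often use Ville's inequality: a nonnegative supermartingale started at $X_0$
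ever reaches $x$ with probability at most $X_0/x$. We also use Pinsker's
inequality $D\ge2\,\mathrm{TV}^2$, together with the fact that mean rewards
differ by at most the total variation distance $\mathrm{TV}$. With
$W_t(\theta):=\prod_{i\le t}\theta_{A_i}(Y_i)/\theta^*_{A_i}(Y_i)$, Bayes' rule
reads
\begin{equation}\label{eq:bayes}
\pi_t(U)=\frac{\pi_t(\theta^*)}{p}\int_UW_t(\theta)\,\pi(d\theta).
\end{equation}

By Pinsker's inequality, every $\theta\in K_\eta$ satisfies
\begin{equation}\label{eq:low}
m_\theta(a^*)\le m_\theta(a(\theta))
<m_{\theta^*}(a(\theta))+\Delta/2\le m_{\theta^*}(a^*)-\Delta/2 .
\end{equation}
It follows that $D_\theta(a^*)>\Delta^2/2\ge\eta$. Thus
$S'_\eta\subseteq S\setminus K_\eta$ and $c_\eta\le\bar c_\eta$. Also
$\bar c_\eta\le|\A|/\eta$, since each $x_k$ in that program is at most
$1/\eta$. For $\psi\in K$ the same chain gives
$m_\psi(a^*)\le m_{\theta^*}(a^*)-\Delta$, so $d(\psi)\ge2\Delta^2$.

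\begin{lemma}\label{lem:moment}
Let $q,q'$ be distributions on $\Y$ with all entries at least $\Gamma$, and let
$s:=\eps/G$. Then
\[
\sum_yq(y)\big(q'(y)/q(y)\big)^s\le\exp\big(-s(1-\eps/2)D(q\|q')\big).
\]
\end{lemma}
\begin{proof}
Let $f(x)=e^x-1-x$. For $x\ge0$ the power series gives $f(sx)\le s^2f(x)$. For
$x<0$ we have $f(sx)\le s^2x^2/2$ and $f(x)\ge x^2/(2+|x|)$; the latter is
equivalent to $e^{-|x|}\ge(2-|x|)/(2+|x|)$. Hence $f(sx)\le s^2Gf(x)/2$ for all
$x\ge\log\Gamma$. Under $q$, the variable $X=\log(q'/q)\ge\log\Gamma$ has mean
$-D(q\|q')$, and $f(X)$ has mean $D(q\|q')$. So $e^{sX}=1+sX+f(sX)$ has mean at
most $1-s(1-\eps/2)D(q\|q')$.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose $0\le g_\theta(a)\le G$ for $\theta\in F$, and let $\ell\ge0$. Let
$\mathcal T$ be a finite set of rounds such that each $t\in\mathcal T$ has
$\theta_t\in F$ and $\sum_{i\in\mathcal T,\,i<t}g_{\theta_t}(A_i)\le\ell$. Then
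$\sum_{t\in\mathcal T}w(A_t)\le(\ell+G)\,\sC(F;g,w)$.
\end{lemma}
\begin{proof}
List the actions played in $\mathcal T$ as $a_1,\dots,a_n$, in the order of
their last plays in $\mathcal T$. Let $y_k$ be the number of plays of $a_k$ in
$\mathcal T$, and let $\theta^k$ be the model drawn at the last of them. By the
end of that round, all plays of $a_1,\dots,a_k$ in $\mathcal T$ have occurred.
Hence $\sum_{j\le k}y_jg_{\theta^k}(a_j)\le\ell+G$, and $x_k=y_k/(\ell+G)$ is
feasible in \eqref{eq:path}.
\end{proof}

\subsection{Regret due to sampling outside $K_\eta$}

Put $I_t(\theta):=\sum_aN_t(a)D^\eta_\theta(a)$ and
$\Lambda:=(3G/\eps)\log(4J/\delta)+\log(1/p)$.

\begin{lemma}\label{lem:loss}
With probability at least $1-3\delta/4$, for all $t\ge1$,
\begin{equation}\label{eq:loss}
(1-\eps)I_{t-1}(\theta_t)\le(1+\eps)\log\big(1+N_{t-1}(a^*)\big)+\Lambda .
\end{equation}
On this event, every round with $D_{\theta_t}(a^*)\ge\eta$ satisfies
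\begin{equation}\label{eq:loss2}
I_{t-1}(\theta_t)\le4\Lambda+6\log(6/\eta).
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha=\delta/4$, $s=\eps/G$ and $\zeta=\eps\eta/4$. Partition $\Theta$
into cells according to the set $\A(\theta):=\{a:D_\theta(a)\ge\eta\}$ and the
integers $\lfloor\zeta^{-1}\log(1/\theta_a(y))\rfloor$, for $a\in\A$ and
$y\in\Y$. There are at most $J$ nonempty cells. Choose a representative in
each.

Write $W_t(\theta)=W_t^+(\theta)W_t^-(\theta)$, where $W_t^+$ collects the
rounds with $A_i\in\A(\theta)$. By Lemma~\ref{lem:moment},
$W_t^+(\theta)^se^{s(1-\eps/2)I_t(\theta)}$ is a supermartingale started at
$1$. Also $\int W_t^-\,d\pi$ is a martingale started at $1$. So with
probability at least $1-2\alpha$, for all $t$ and all representatives
$\theta'$,
\begin{equation}\label{eq:good}
W_t^+(\theta')\le(J/\alpha)^{1/s}e^{-(1-\eps/2)I_t(\theta')},\qquad
\int W_t^-\,d\pi\le1/\alpha .
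\end{equation}
Let $\theta$ lie in the cell of $\theta'$. At most $I_t(\theta)/\eta$ rounds
contribute to $W^+_t(\theta)$. In each of them, the increments of $\log W^+$
for the two models differ by at most $\zeta$, and so do the increments of $I$.
Since $2\zeta/\eta=\eps/2$, \eqref{eq:good} implies
$W_t^+(\theta)\le(J/\alpha)^{1/s}e^{-(1-\eps)I_t(\theta)}$ for every $\theta$.

Let $U_t$ be the set of $\theta$ with
$(1-\eps)I_t(\theta)>(1+\eps)\log(1+N_t(a^*))+\Lambda$. Note that
$e^{-\Lambda}=p(\alpha/J)^{3/s}$ and
$\alpha^{2/s-2}\le e^{-1/s}\le\eps/2$. Under \eqref{eq:good},
equation~\eqref{eq:bayes} therefore gives
\begin{equation}\label{eq:clock}
\pi_t(U_t)\le\frac{\alpha\eps}{2}\,\pi_t(\theta^*)
\big(1+N_t(a^*)\big)^{-1-\eps}.
\end{equation}
Whether \eqref{eq:clock} holds is determined by $\F_t$, and
$\pi_t(\theta^*)\le\P[A_{t+1}=a^*\mid\F_t]$. Hence the expected number of $t$
for which \eqref{eq:clock} holds and $\theta_{t+1}\in U_t$ is at most
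\[
\frac{\alpha\eps}{2}\,\E\sum_{t\ge0}
\frac{\one\{A_{t+1}=a^*\}}{(1+N_t(a^*))^{1+\eps}}
\le\frac{\alpha\eps}{2}\sum_{n\ge1}n^{-1-\eps}\le\alpha .
\]
This proves \eqref{eq:loss}.

If $D_{\theta_t}(a^*)\ge\eta$, write $I=I_{t-1}(\theta_t)$, so that
$N_{t-1}(a^*)\le I/\eta$. As $\eps\le1/2$,
\[
I\le3\log(1+I/\eta)+2\Lambda\le3\log(6/\eta)+I/2+2\Lambda,
\]
where we used $1+I/\eta\le(6/\eta)(1+I/6)$. This is \eqref{eq:loss2}.
\end{proof}

Work on the event of Lemma~\ref{lem:loss}. Apply Lemma~\ref{lem:count} to the
draws from $S'_\eta$ up to time $T$, with
$\ell=\frac{1+\eps}{1-\eps}\log T+2\Lambda$. Apply it again to the draws from
$S\setminus(K_\eta\cup S'_\eta)$, with $\ell$ the right side of
\eqref{eq:loss2}. Adding the results, for all $T$,
\begin{equation}\label{eq:nontrap}
\begin{aligned}
H_T(S\setminus K_\eta)-\frac{1+\eps}{1-\eps}\,c_\eta\log T
&\le\bar c_\eta\big(6\Lambda+2G+6\log(6/\eta)\big)\\
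&\le\frac{20G\bar c_\eta}{\eps}\log\frac{24J}{\delta p\eta}.
\end{aligned}
\end{equation}

\subsection{Regret due to sampling from $K_\eta$}

\begin{lemma}\label{lem:trap}
Let $U$ be measurable, and suppose that
$m_\theta(a^*)\le m_{\theta^*}(a^*)-\kappa$ for all $\theta\in U$, where
$\kappa>0$. Then for all $x>0$,
\[
\P\big[H_\infty(U)>1+x\big]\le\frac{8\,\pi(U)}{p\,\kappa^2x}.
\]
\end{lemma}
\begin{proof}
Assume $\pi(U)>0$, and put $V_t:=\pi_t(U)/\pi_t(\theta^*)$. Let $q_t$ be the
average of $\theta_{A_t}$ over $\theta\sim\pi_{t-1}(\cdot\mid U)$. Then
\begin{equation}\label{eq:odds}
V_t=V_{t-1}Z_t,\qquad Z_t:=q_t(Y_t)/\theta^*_{A_t}(Y_t).
\end{equation}
Given $\F_{t-1}$ and $\theta_t$, the variable $Z_t$ has mean $1$. If $A_t=a^*$,
the conditional mean of $(1-Z_t)_+$ is
$\mathrm{TV}(q_t,\theta^*_{a^*})\ge\kappa$, because the hypothesis on $U$
passes to mixtures.

Let $\chi\ge0$ be a nonincreasing function on $(0,\infty)$ for which
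$\Phi(v):=\int_0^\infty(y\wedge v)\chi(y)\,dy$ is finite. Then $\Phi$ is
nonnegative and concave, with $\Phi'(v)=\int_v^\infty\chi$. Since
$\chi\ge\chi(v)$ on $(0,v]$, Taylor's formula gives, for $z>0$,
\[
\Phi(vz)\le\Phi(v)+\Phi'(v)v(z-1)-\tfrac12\chi(v)v^2(1-z)_+^2 .
\]
Action $a^*$ is played with conditional probability at least
$\pi_{t-1}(\theta^*)=\pi_{t-1}(U)/V_{t-1}$. Therefore
\[
\E[\Phi(V_t)\mid\F_{t-1}]\le\Phi(V_{t-1})
-\tfrac12\kappa^2\,\pi_{t-1}(U)\,V_{t-1}\chi(V_{t-1}).
\]
Summing over $t$, we obtain for every $n\ge0$
\begin{equation}\label{eq:occupation}
\E\Big[\sum_{t>n}\one\{\theta_t\in U\}V_{t-1}\chi(V_{t-1})\Bigm|\F_n\Big]
\le\frac{2}{\kappa^2}\,\Phi(V_n).
\end{equation}

Fix $k>0$. We use \eqref{eq:occupation} with
\[
\chi_1(y)=\one\{y\le k\}/y,\qquad \chi_2(y)=\one\{y\le k\}(1+\log(k/y)).
\]
The corresponding functions satisfy $\Phi_1(v)=v\chi_2(v)$ for $v\le k$, and
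$\Phi_2(v)\le v\int\chi_2=2kv$. Let $X_t:=\one\{\theta_t\in U,\ V_{t-1}\le k\}$
and $X:=\sum_tX_t$. Then
\[
\E\binom X2=\E\sum_tX_t\sum_{i>t}X_i
\le\frac2{\kappa^2}\E\sum_tX_t\Phi_1(V_t)
\le\frac2{\kappa^2}\E\sum_tX_t\Phi_1(V_{t-1})
\le\frac{8kV_0}{\kappa^4}.
\]
The three inequalities are \eqref{eq:occupation} for $\chi_1$, Jensen's
inequality given $\F_{t-1}$ and $\theta_t$, and \eqref{eq:occupation} for
$\chi_2$. Now $X=H_\infty(U)$ unless $V_t$ exceeds $k$ at some time, and
$X>1+x$ implies $\binom X2>x^2/2$. The inequalities of Ville and Markov give
\[
\P[H_\infty(U)>1+x]\le\frac{V_0}{k}+\frac{16kV_0}{\kappa^4x^2}.
\]
Choose $k=\kappa^2x/4$.
\end{proof}

By \eqref{eq:low}, Lemma~\ref{lem:trap} applies to $K_\eta$ with
$\kappa=\Delta/2$. So with probability at least $1-\delta/4$ we have
$H_\infty(K_\eta)\le1+128\pi(K_\eta)/(p\Delta^2\delta)$. Adding
\eqref{eq:nontrap} proves Theorem~\ref{thm:main}.\qed

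\subsection{The leading constant for finite priors}\label{app:compare}

Let $\Theta$ be finite, and consider only the actions $a(\theta)$ with
$\theta\in S'$. Put
$\ell_a(z):=\min\{\langle z,D_\theta\rangle:\theta\in S',\ a(\theta)=a\}$. With
$\log T$ normalized to $1$, program (2) of \cite{GMM} maximizes
$\sum_kz_k(a_k)$ over orderings $(a_k)$ and vectors
$0\le z_1\le z_2\le\cdots$, subject to $\ell_{a_k}(z_k)=1$ and
$z_i(a_k)=z_k(a_k)$ for $i\ge k$. Any such point gives the feasible point
$x_k=z_k(a_k)$ for $c=\sC(S';D,1)$.

Conversely, take a feasible point for $c$. Starting from $z=0$, raise the
coordinates $a_1,a_2,\dots$ in turn to $x_1,x_2,\dots$. Then, while some
$\ell_a(z)<1$, raise coordinate $a$ until $\ell_a(z)=1$. Each $\ell_a$ is
continuous, nondecreasing, and strictly increasing in $z(a)$ by
\eqref{eq:rival}. So no coordinate $a$ is raised after $\ell_a$ reaches $1$.
Recording $z$ at the moments when the $\ell_a$ reach $1$ gives a feasible point
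of their program with value at least $\sum_kx_k$. The two values are therefore
equal.

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

{\bf Models other than traps.} The bound \eqref{eq:nontrap} holds with
probability at least $1-\delta$ and is integrable in $\delta$. So for fixed
$\eps$ and $\eta$,
\[
\E\Big(H_T(S\setminus K_\eta)-\tfrac{1+\eps}{1-\eps}c_\eta\log T\Big)_+=O(1).
\]
Integrating Lemma~\ref{lem:trap} over $1\le x\le T$ gives
$\E H_T(K_\eta\setminus K)\le2+32\,\pi(K_\eta\setminus K)\log T/(p\Delta^2)$.
As $\eta\downarrow0$ we have $K_\eta\downarrow K$ and $c_\eta\downarrow c$.
Letting $T\to\infty$ and then $\eps,\eta\to0$, we get
\begin{equation}\label{eq:excess1}
\E\big(H_T(S\setminus K)-c\log T\big)_+=o(\log T).
\end{equation}
By Lemma~\ref{lem:trap}, $H_\infty(K)$ is finite almost surely. Bounded
convergence gives $\E[H_\infty(K)\wedge c\log T]=o(\log T)$. Since
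$R_T=H_T(S\setminus K)+H_T(K)$, it follows that
\begin{equation}\label{eq:firstterm}
\E H_T(S\setminus K)=\E[R_T\wedge c\log T]+o(\log T).
\end{equation}

\medskip\noindent
{\bf The exchange identity.} On $\F_{t-1}$, the density of $\P_\psi$ with
respect to $\P$ is $W_{t-1}(\psi)$. Taking expectations in \eqref{eq:bayes}
gives $p\,\E\pi_{t-1}(K)=\int_K\E_\psi\pi_{t-1}(\theta^*)\,\pi(d\psi)$. Summing
over $t\le T$,
\begin{equation}\label{eq:exchange}
\E H_T(K)=\frac1p\int_K\E_\psi H_T(\theta^*)\,\pi(d\psi).
\end{equation}

\medskip\noindent
{\bf Draws of $\theta^*$ when a trap is true.} We claim that
\begin{equation}\label{eq:excess2}
\int_K\E_\psi\Big(H_T(\theta^*)-\frac{\log T}{d(\psi)}\Big)_+\pi(d\psi)
=o(\log T).
\end{equation}
Fix $\eps$, and let $s=\eps/G$. The function $D(\cdot\|\theta^*_{a^*})$ is
uniformly continuous on the simplex, and $d\ge2\Delta^2$ on $K$. Sorting
$\psi_{a^*}$ into small cubes therefore partitions $K$ into finitely many
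measurable sets $U$, each with a number $d_U$ such that
\[
D(q\|\theta^*_{a^*})\ge d_U\ge(1-\eps)d(\psi)
\]
for all $\psi\in U$ and all mixtures $q$ of $\{\theta_{a^*}:\theta\in U\}$.

Take such a $U$ with $\pi(U)>0$. Put $\P_U:=\int\P_\psi\,\pi(d\psi\mid U)$, and
define $V_t$ and $q_t$ as in \eqref{eq:odds}. Under $\P_U$, the law of $Y_t$
given $\F_{t-1}$ and $\theta_t$ is $q_t$. By Lemma~\ref{lem:moment}, the
process $(V_0/V_t)^s\exp(s(1-\eps)d_UH_t(\theta^*))$ is a
$\P_U$-supermartingale. So for $x>0$, outside an event of probability at most
$e^{-sx}$,
\[
\pi_t(\theta^*)\le1/V_t\le
V_0^{-1}\exp\big(x-(1-\eps)d_UH_t(\theta^*)\big)\quad\text{for all }t.
\]
Once $(1-\eps)d_UH_t(\theta^*)\ge\log T+2x$, the right side is at most
$e^{-x}/(V_0T)$. The probability that $\theta^*$ is drawn within $T$ rounds
while its posterior mass is this small is at most $e^{-x}/V_0$. Hence
\[
\P_U\Big[H_T(\theta^*)>1+\frac{\log T+2x}{(1-\eps)d_U}\Big]
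\le e^{-sx}+e^{-x}/V_0 .
\]
Integrate over $x$ and sum over $U$. The left side of \eqref{eq:excess2} is
then at most $O(1)+((1-\eps)^{-2}-1)\log T/(2\Delta^2)$. Since $\eps$ is
arbitrary, the claim follows.

Equations \eqref{eq:firstterm}--\eqref{eq:excess2} give \eqref{eq:mean}, and
the upper bounds follow at once. Under the convergence hypotheses,
\eqref{eq:excess1}, \eqref{eq:excess2}, the finiteness of $H_\infty(K)$ and
Fatou's lemma show that $r\le c$, and that $r(\psi)\le1/d(\psi)$ almost
everywhere. Bounded convergence in \eqref{eq:mean} gives \eqref{eq:limit}.\qed

\section{Proof of Proposition~\ref{prop:sharp} \&
Theorem~\ref{thm:tail}}\label{app:tail}

From now on $\Theta$ is finite. We regard the successive observations from each
action as an independent sequence generated in advance. We first record the
behaviour of typical runs under an arbitrary true model, whose best action need
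not be unique.

\begin{lemma}\label{lem:typical}
Let $\phi\in\Theta$, $b=a(\phi)$ and
$I^\phi_t(\theta):=\sum_aN_t(a)D(\phi_a\|\theta_a)$. Then $\P_\phi$-almost
surely:
\begin{enumerate}
\item[(i)] $\limsup_t I^\phi_{t-1}(\theta_t)/\log t\le1$;
\item[(ii)] models with $\theta_b\ne\phi_b$ are drawn finitely often, and
$t-N_t(b)=O(\log t)$;
\item[(iii)] $\liminf_tI^\phi_t(\theta)/\log t\ge1$ for every
$\theta\in Q(\phi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\rho\in(0,1)$. The strong law, applied to each action, gives a finite
random $C$ such that for all $t$ and $\theta$,
\[
C^{-1}e^{-(1+\rho)I^\phi_t(\theta)}\le\frac{\pi_t(\theta)}{\pi_t(\phi)}
\le Ce^{-(1-\rho)I^\phi_t(\theta)}.
\]
Summing the upper bound over $\theta$ shows that
$\pi_t(\phi)\ge1/(C|\Theta|)$. By the Borel--Cantelli lemma,
$\pi_{t-1}(\theta_t)\ge t^{-1-\rho}$ for all large $t$. Letting $\rho\to0$
gives (i).

We next use L\'evy's extension of that lemma \cite[Theorem 4.5.5]{Durrett}. For
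adapted events whose conditional probabilities have an infinite sum, it says
that the number of occurrences is almost surely asymptotic to the partial sums.
Thus $N_t(b)$ grows linearly, and by (i) each model with $\theta_b\ne\phi_b$ is
drawn finitely often. By (i) and \eqref{eq:rival}, each rival is drawn
$O(\log t)$ times. This proves (ii).

For a rival $\theta$, L\'evy's lemma now gives
$\sum_{i<t}\pi_i(\theta)=O(\log t)$. Since $I^\phi_t$ is nondecreasing in $t$,
this sum is at least $t\,e^{-(1+\rho)I^\phi_t(\theta)}/(C^2|\Theta|)$. This
proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $S=K=\{\psi\}$, so $c_\eta=\bar c_\eta=0$, and Theorem~\ref{thm:main}
gives the upper bound. Under $\P_\psi$ we have
$I^\psi_T(\theta^*)=d(\psi)H_T(\theta^*)$. Parts (i) and (iii) of
Lemma~\ref{lem:typical} give $H_T(\theta^*)/\log T\to1/d(\psi)$, and
\eqref{eq:limit} gives the expected regret.

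For the lower bound, let $v_j$ be the odds of $\psi$ against $\theta^*$ after
$j$ observations from $a^*$, so that $v_0=(1-p)/p\ge1$. The ratios
$v_{j+1}/v_j$ are independent and at most $3/2$. They have mean $1$ and
variance $16\Delta^2/(1-4\Delta^2)\le17\Delta^2$. By the strong law,
$\Sigma:=\sum_jv_j$ is finite.

Put $k:=v_0/(40\delta)\ge4v_0$. By optional stopping, $(v_j)$ enters
$[k,\infty)$ with probability at least $2v_0/(3k)$. The product of the next
$n:=\lfloor1/(200\Delta^2)\rfloor$ ratios has variance at most
$e^{17/200}-1<1/8$. By Kolmogorov's maximal inequality, with conditional
probability at least $1/2$ the odds stay above $k/2$ for these $n$ steps. In
that case $\Sigma\ge(n+1)k/2\ge k/(400\Delta^2)\ge1$.

Given $(v_j)$, the total regret $R_\infty$ is a sum of independent geometric
variables with means $v_j$ and variances $v_j(1+v_j)$. Its conditional mean is
$\Sigma$, and its conditional second moment is at most $3\Sigma^2$ when
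$\Sigma\ge1$. By the Paley--Zygmund inequality, $R_\infty\ge\Sigma/2$ with
conditional probability at least $1/12$. Altogether,
\[
\P\Big[R_\infty\ge\frac{v_0}{32000\Delta^2\delta}\Big]
\ge\frac{2v_0}{3k}\cdot\frac12\cdot\frac1{12}=\frac{10}{9}\,\delta>\delta .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Take $\eta\le\Delta^2/2$ below every positive value of $D_\theta(a)$. If
$K=\emptyset$, the assertion follows from Theorem~\ref{thm:main}. Suppose that
$K\ne\emptyset$. Unit mass at $\theta^*$ is feasible in \eqref{eq:gamma}, so
$\gamma_-\ge1$. By \eqref{eq:rival}, the pair $(\psi,\psi)$ is admissible for
every trap, so $\gamma_+<\infty$.

\medskip\noindent
{\bf Upper bound.} Fix a trap $\psi$, write $Q=Q(\psi)$, and let $\lambda$ be
feasible in \eqref{eq:gamma} with total mass $\gamma>0$. For large $n$ put
$k:=n/(\log n)^2$. We show that
\begin{equation}\label{eq:tailup}
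\P[H_\infty(\psi)\ge n]=O(k^{-\gamma}).
\end{equation}

Apply Lemma~\ref{lem:loss} with $\delta=n^{-\gamma}$, so that
$\Lambda=O(\log n)$. Suppose that its event holds and that $\psi$ is drawn for
the $n$th time in round $\sigma$. As $D_\psi(a^*)\ge\eta$,
\eqref{eq:loss2} gives $I_{\sigma-1}(\psi)=O(\log n)$, and hence
$N_{\sigma-1}(a^*)=O(\log n)$. By \eqref{eq:loss},
$I_{t-1}(\theta_t)=O(\log n)$ for all $t\le\sigma$. For $\theta\in Q$,
\eqref{eq:rival} shows that $D_\theta(a(\theta))\ge\eta$ or
$D_\psi(a(\theta))\ge\eta$. So each draw of $\theta$ adds at least $\eta$ to
its own loss, or each adds at least $\eta$ to the loss of $\psi$. It follows
that $H_\sigma(Q)\le C\log n$ for a deterministic constant $C$.

By \eqref{eq:gamma}, the process
$\prod_{\theta\in Q}(\pi_t(\psi)/\pi_t(\theta))^{\lambda_\theta}$ is a
supermartingale. Let $\tau$ be the first time it reaches $k^\gamma$. Then
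$\P[\tau<\infty]=O(k^{-\gamma})$, and $\pi_t(Q)\ge\pi_t(\psi)/k$ for $t<\tau$.
Now consider
\[
X_t:=\big(1+\tfrac1{2k}\big)^{H_t(\psi)}\,2^{-H_t(Q)} .
\]
We have
$\E[X_{t+1}\mid\F_t]=X_t\big(1+\frac{\pi_t(\psi)}{2k}-\frac{\pi_t(Q)}2\big)$,
so $X_{t\wedge\tau}$ is a supermartingale. If $\tau=\infty$, $\sigma<\infty$
and $H_\sigma(Q)\le C\log n$, then
$X_\sigma\ge\exp((\log n)^2/4-C\log n)$. By Ville's inequality this has
probability $o(n^{-\gamma})$, which proves \eqref{eq:tailup}.

Combining \eqref{eq:tailup}, for the finitely many traps, with
\eqref{eq:nontrap} gives $\sB^*(\delta)\le\delta^{-1/\gamma'}$ for every
$\gamma'\in(0,\gamma_-)$ and all small $\delta$.

\medskip\noindent
{\bf Lower bound.} Fix an admissible pair $(\psi,\nu)$ and $\rho>0$. Write
$b=a(\psi)$, $Q=Q(\psi)$ and $\gamma=\sC(Q;g,w)$. Put $\ell=\log T$ and
$t_0=\lceil\ell^2\rceil$. Let $\widetilde\P$ be the law of the algorithm when
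the observations follow $\psi$ in rounds $t\le t_0$, and follow $\nu$ in the
\emph{late} rounds $t_0<t\le T$. Observations from $b$ have law
$\psi_b=\theta^*_b$ throughout. Choose
$C_0>\sum_{\theta\in Q}(1+2\rho)/g_\theta(a(\theta))$. With
$\widetilde\P$-probability tending to one, all of the following hold.
\begin{enumerate}
\item[(a)] At most $\ell^{2/3}$ of the first $t_0$ plays differ from $b$. This
follows from Lemma~\ref{lem:typical}(ii).
\item[(b)] For every $\theta$ and every $n\ge t_0/2$, the sum of
$\log(\psi_b/\theta_b)$ over the first $n$ observations from $b$ is at least
$nD(\psi_b\|\theta_b)/2$. This follows from the strong law.
\item[(c)] For every $\theta$, $a\ne b$ and $n\le C_0\ell$, the sums of
$\log(\psi_a/\theta_a)$ and of $\log(\nu_a/\theta^*_a)$ over the first $n$ late
observations from $a$ are within $\ell^{2/3}$ of their means. This follows from
Kolmogorov's maximal inequality.
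\item[(d)] No model is drawn by time $T$ while its posterior mass is below
$T^{-1-\rho}$. This follows from a union bound.
\end{enumerate}

Assume (a)--(d), with $T$ large. Consider a late round $t$ that is preceded by
at most $C_0\ell$ late plays other than $b$. We bound $\pi_{t-1}(\theta)$ by
the odds of $\theta$ against $\psi$. If $\theta_b\ne\psi_b$, these odds are
$\exp(-\Omega(\ell^2)+O(\ell))$, so $\theta$ is not drawn. If $\theta\in Q$,
then $g_\theta(b)=0$, and the odds are at most
\[
\exp\Big(-\sum_{t_0<i<t}g_\theta(A_i)+O(\ell^{2/3})\Big).
\]
So $\theta$ is drawn only if this sum is at most $(1+2\rho)\ell$. Hence each
rival is drawn at most $1+(1+2\rho)\ell/g_\theta(a(\theta))$ times in such
rounds. By the choice of $C_0$, the limit $C_0\ell$ is never reached, and these
conclusions apply to every late round.

In particular $R_T\ge N_T(b)\ge T/2$. Apply Lemma~\ref{lem:count} to the late
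plays other than $b$. Since $w(b)=0$, it gives
$\sum_{t_0<t\le T}w(A_t)\le((1+2\rho)\ell+G)\gamma$. By (a) and (c),
\[
\log\frac{d\widetilde\P}{d\P}\Big|_{\F_T}
\le(1+2\rho)\gamma\ell+O(\ell^{2/3}).
\]
Changing measure, we get $\P[R_T\ge T/2]\ge T^{-(1+2\rho)\gamma-o(1)}$. So for
every $\gamma'>\gamma_+$ and all large $T$, this probability is at least
$T^{-\gamma'}$. Taking $T=\lfloor(2\delta)^{-1/\gamma'}\rfloor$ shows that
$\sB^*(\delta)\ge T/2-O(\log T)$. This is the lower bound. Comparing it with
the upper bound gives $\gamma_-\le\gamma_+$.

\medskip\noindent
{\bf Two actions.} Fix a trap $\psi$. Each rival $\theta$ of $\psi$ recommends
$a^*$ and agrees with $\psi$ on the other action $b$. Let $\nu_b=\psi_b$ and
$\nu_{a^*}=q$. If $\min_\theta g_\theta(a^*)>0$, then $(\psi,\nu)$ is
admissible, with value $D(q\|\theta^*_{a^*})/\min_\theta g_\theta(a^*)$. Hence
\[
D(q\|\theta^*_{a^*})-\gamma_+\min_{\theta\in Q(\psi)}g_\theta(a^*)\ge0
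\quad\text{for every }q.
\]
The divergence is convex in $q$, and each $g_\theta(a^*)$ is linear in $q$. The
minimax theorem therefore gives $\lambda\ge0$ of total mass $\gamma_+$ such
that $\sum_\theta\lambda_\theta g_\theta(a^*)\le D(q\|\theta^*_{a^*})$ for all
$q$. By the Gibbs variational formula
\begin{equation}\label{eq:gibbs}
\log\sum_yq'(y)e^{f(y)}=\max_q\Big\{\sum_yq(y)f(y)-D(q\|q')\Big\},
\end{equation}
this is the constraint in \eqref{eq:gamma} at $a^*$. The constraint at $b$
holds with equality. Thus $\gamma_-\ge\gamma_+$.
\end{proof}

\section{Proof of Corollary~\ref{cor:subsets}}\label{app:subsets}

Under any model, rank the arms by their means, with ties going to the lower
index.

\medskip\noindent
{\bf Typical runs.} Let $\phi$ be either $\mu$ or a trap. Put $b=a(\phi)$, and
let $j$ be the lowest-ranked arm in $b$. For $i\notin b$, let $u_i>\phi_i$ be
the least grid value at which arm $i$ would outrank $j$. For $\phi=\mu$ this
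value is $\mu_{N-M+1}$. For a trap it exists because
$\phi_j=\mu_j\le\mu_{N-M}<u$. Let $\phi^{(i)}$ be $\phi$ with coordinate $i$
raised to $u_i$. This is a rival of $\phi$, with best action
$(b\setminus\{j\})\cup\{i\}$.

If $n_t(i)$ is the number of observations of arm $i$ by time $t$, then
$I^\phi_t(\theta)=\sum_in_t(i)D(\phi_i\|\theta_i)$. By
Lemma~\ref{lem:typical}(ii), all but finitely many observations of an arm
$i\notin b$ come from draws of rivals $\theta$ with $i\in a(\theta)$. These
rivals have $\theta_i\ge u_i$. Part (i) of that lemma therefore bounds $n_t(i)$
from above, and part (iii), applied to $\phi^{(i)}$, bounds it from below.
Together they give $n_t(i)/\log t\to1/D(\phi_i\|u_i)$. So for every rival
$\theta$,
\[
\frac{I^\phi_t(\theta)}{\log t}\to
\sum_{i\notin b}\frac{D(\phi_i\|\theta_i)}{D(\phi_i\|u_i)} .
\]
Some $i\notin b$ has $\theta_i\ge u_i$, so this limit exceeds $1$ unless
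$\theta=\phi^{(i)}$. By part (i), all other rivals are drawn finitely often.
Thus, $\P_\phi$-almost surely,
\[
H_T(\phi^{(i)})/\log T\to1/D(\phi_i\|u_i)\qquad(i\notin b),
\]
and every other model with $a(\theta)\ne b$ is drawn finitely often. For
$\phi=\mu$ this gives $R_T/\log T\to r$.

\medskip\noindent
{\bf Expected regret.} For a trap $\psi$, we have shown that
$r(\psi)=1/D(\psi_i\|\mu_i)$ if $\mu=\psi^{(i)}$ for some $i$, and that
$r(\psi)=0$ otherwise. If $\mu=\psi^{(i)}$, then $i\in a^*$, and $j$ is the
highest-ranked arm outside $a^*$ under $\mu$. As $j<i$, we get $\mu_i=u_i=u$.
Conversely, if $\mu_i=u$, then lowering coordinate $i$ of $\mu$ to any grid
value $v<u$ produces a trap $\psi$ with $\psi^{(i)}=\mu$. All prior masses are
equal, so \eqref{eq:limit} gives the stated limit.

\medskip\noindent
{\bf The exponent.} By Theorem~\ref{thm:tail}, it is enough to show that
$\gamma_+\le\gamma\le\gamma_-$. Note that $v<u$ and $D(z\|u)>D(z\|v)$ force
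$z<u$.

Let $\psi$ be a trap and choose $i\in a^*\setminus a(\psi)$. Then $\psi_i<u$,
and raising coordinate $i$ to $u$ gives a rival $\theta$ of $\psi$. For all
$z\in[0,1]$,
\[
\gamma\big(D(z\|u)-D(z\|\psi_i)\big)\le D(z\|\mu_i),
\]
because $D(z\|\mu_i)\ge D(z\|\mu_{N-M+1})$ when $z<u$. By \eqref{eq:gibbs},
mass $\gamma$ at $\theta$ satisfies the constraint in \eqref{eq:gamma} for
every action that contains $i$. The other constraints hold with equality. Hence
$\gamma_-\ge\gamma$.

Now take $(z,v)$ as in the definition of $\gamma$. Replacing $v$ by a minimizer
of $D(z\|\cdot)$ over $\V$ keeps $v<u$ and does not increase the ratio, so
assume that $v$ is such a minimizer. Put $i=N-M+1$. Obtain $\psi$ and $\nu$
from $\mu$ by changing coordinate $i$ to $v$ and to $z$, respectively. Then
$\psi$ is a trap, $i\notin a(\psi)$, and
\[
g_\theta(a)=\sum_{k\in a}\big(D(\nu_k\|\theta_k)-D(\nu_k\|\psi_k)\big),
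\qquad w(a)=\one\{i\in a\}\,D(z\|\mu_i).
\]
Every summand is nonnegative. Let $\theta\in Q(\psi)$ and
$k\in a(\theta)\setminus a(\psi)$, so that $\theta_k>\psi_k$. If $k\ne i$, the
$k$th summand is $D(\psi_k\|\theta_k)>0$. If $k=i$, then $\theta_i\ge u$, and
the summand is at least $D(z\|u)-D(z\|v)>0$. So $(\psi,\nu)$ is admissible.

In \eqref{eq:path}, consider the constraint for the last listed action that
contains $i$. It bounds the total of the variables $x_k$ over all actions
containing $i$ by $1/(D(z\|u)-D(z\|v))$. Thus $\sC(Q(\psi);g,w)$ is at most the
ratio in the definition of $\gamma$, and $\gamma_+\le\gamma$.\qed

\section{Proof of Corollary~\ref{cor:max}}\label{app:max}

Write $\mu_i=1-\beta^{r_i}$ and $\theta_i=1-\beta^{s_i}$ with integers
$r_i,s_i$. Identify each action with its indicator vector in $\mathbb R^N$, and
let $f_\theta(a):=\sum_{i\in a}(s_i-r_i)$, a linear functional of $a$. If
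$f_\theta(a)=0$, then $D_\theta(a)=0$. Otherwise the probabilities of observing
$0$ under $\theta$ and $\mu$ differ by at least $\omega$, so
$D_\theta(a)\ge2\omega^2$. In the same way, $\Delta\ge\omega$. Hence
$\eta=\omega^2/2$ is allowed, and it gives $K_\eta=K$ and $c_\eta=c$.

Take a feasible point $(x_k,\theta^k)$ for $\bar c_\eta$ and a large integer
$n$. Form a list with $\lfloor nx_1\rfloor$ copies of $a_1$, then
$\lfloor nx_2\rfloor$ copies of $a_2$, and so on. We place these vectors, in
order, into $m:=\lfloor n/(2\omega^2)\rfloor$ bins, keeping each bin linearly
independent.

Consider a copy of $a_k$. By the $k$th constraint, $f_{\theta^k}$ is nonzero on
at most $m$ of the vectors listed so far, including this one. It is nonzero on
$a_k$, because $\theta^k\notin K$. So $f_{\theta^k}$ vanishes on the whole of
some bin, and adding $a_k$ to that bin preserves independence. Each bin holds
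at most $N$ vectors, so $\sum_k\lfloor nx_k\rfloor\le Nm$. Dividing by $n$ and
letting $n\to\infty$ gives $\sum_kx_k\le N/(2\omega^2)$.\qed

\end{document}
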